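# ACTL* Condition Synthesis over the Ordered Rationals using Simplest Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carelli and Grumberg reduce CTL* synthesis from partial programs to Existential Horn Clauses. Their reduction is complete in a semantic sense: a hole may be filled by any set of states, whether or not a formula describes it. This work asks when one fixed language of conditions suffices, and when semantic realizability can be decided.

We consider programs with Boolean variables and with rational variables accessed through comparisons only. Holes occur in conditions, and specifications are in the universal fragment ACTL*, with fairness. We prove that realizability is NEXPTIME-complete. Every realizable problem has a solution that only tests Boolean variables, compares data values, and asks which of two intervals contains the simpler fraction. Semialgebraic conditions do not suffice, and neither do Boolean combinations of relations of arity at most three. The underlying result is a decision procedure for universal clauses with well-foundedness constraints over $(\mathbb Q,<)$.

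One existential path quantifier, or one hole assigning a single variable, makes realizability $\Sigma^1_2$-complete. If the variables range over the reals, the realizability of one fixed problem is equivalent to the continuum hypothesis.

## 1 Introduction

This work gives a decision procedure, and a complete language of solutions, for the synthesis of conditions in programs that compare rational numbers.

A partial program is a transition system in which some conditions or assignments are missing. Carelli and Grumberg [6] translate a partial program and a CTL* specification into Existential Horn Clauses (EHCs) [4]. The clauses are satisfiable exactly when the holes can be filled so that the specification holds. As they point out, the filling need not be expressible in any given syntax. A realizable problem might therefore have no solution that a solver can find or a machine can run.

The difficulty arises even when data values are only compared. Suppose a hole must choose a winner among any two distinct rationals, and a loop that replaces its stored value by one that beats it must terminate. A well-ordering of $\mathbb Q$ solves this problem, but no formula of linear or polynomial arithmetic does. What must be added to the language of conditions so that *every* realizable problem of this kind has a solution in it?

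We show that one four-place relation is enough:

> the simplest fraction between $x$ and $y$ is simpler than the simplest fraction between $z$ and $w$.

Here "simpler" means earlier in a fixed enumeration of $\mathbb Q$. For a suitable enumeration the relation can be evaluated in polynomial time.

Our results concern programs whose assertions are built from Boolean variables and comparisons of data variables.

1. Over $\mathbb Q$, for condition holes and ACTL* specifications, realizability is NEXPTIME-complete. Every realizable problem has a quantifier-free solution in the language extended by the relation above (Theorem 4). The complexity bound extends to constants, to bounded difference constraints, and to the integer order (Corollary 1).
2. The arity four is optimal for quantifier-free solutions, and semialgebraic conditions do not suffice (Theorem 5).
3. With one existential path quantifier, or one hole assigning a single variable, realizability is $\Sigma^1_2$-complete, even if data values are only tested for equality (Theorem 6).
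4. Over $\mathbb R$, there is a problem with one condition hole and a universal specification that is realizable iff the continuum hypothesis holds (Theorem 7).

The proof of the first result has two main steps. Milliken's tree theorem turns any solution of the clauses into one that depends only on finitely many *types* of tuples. We then determine exactly which types of transitions are well-founded. What remains is a finite check.

### Related work

Without well-foundedness, our clauses belong to the Bernays–Schönfinkel–Ramsey class, extended with an order. Satisfiability for the pure class is NEXPTIME-complete [20, 17]. It remains decidable with order and bounded difference constraints over the reals [25], and with simple integer constraints [11]. Ramsey arguments also yield definable solutions of infinite constraint problems [5, 15], and we follow that general plan. Over a dense order, those arguments find a finite homogeneous set and extend its pattern to the whole domain. This step does not preserve well-foundedness, and the example above shows that its conclusion fails in our setting.

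Our clause systems are essentially the pfwCSPs of [24] without function variables. The solvers in [4, 24] search for solutions in arithmetic templates and are not decision procedures. To our knowledge, satisfiability with well-foundedness constraints on unknown relations was not known to be decidable over $(\mathbb Q,<)$.

Condition synthesis for safety specifications is reduced to Horn clauses in [22]. Synthesis of coherent uninterpreted programs from grammars is decidable [16]. So is Church synthesis for certain register specifications over $(\mathbb Q,<)$ [10], where a strategy may use the history of the play. A hole, in contrast, sees only the current state. When solutions must be program texts in a Turing-complete language, synthesis is $\Sigma^0_3$-complete [14].

The partition theorem that we use (Lemma 4) is a form of the theorem of Laver and Devlin [9] on big Ramsey degrees of $\mathbb Q$. The use of a tree built from an enumeration is also known; see [1, 13]. We include a proof for the precise form needed here.

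Our well-foundedness criterion is related to the loop conditions for constraint automata over the integers [8] and over trees [7, 13]. The tree results allow either comparisons of lengths [7] or the lexicographic order [13]. We need the analogues of both at once, and give a direct proof. Theorem 7 adapts an idea of Sierpiński [23], which has also been used in learning theory [3].

## 2 Preliminaries

### 2.1 Universal clause systems

Variables are either Boolean or *data* variables. Unless stated otherwise, data variables range over $\mathbb Q$. An *assertion* is a Boolean combination of Boolean variables and atoms $x<y$ and $x=y$.

A relation $r(v,v')$ on tuples is *well-founded* if it has no *infinite chain*, that is, no sequence $a^0,a^1,\dots$ with $r(a^t,a^{t+1})$ for all $t$. It is *disjunctively well-founded* if finitely many well-founded relations cover it.

A *system* is a finite set of clauses of three kinds:

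- *universal clauses*, which are Boolean combinations of assertions and of uninterpreted predicates applied to variables, with all variables implicitly universally quantified;
- $wf(r)$, requiring the predicate $r$ to be well-founded;
- $dwf(r)$, requiring $r$ to be disjunctively well-founded.

A *solution* interprets the predicates by arbitrary relations so that all clauses hold. A system is *plain* if it has no $dwf$-clause.

A relation is well-founded iff its transitive closure is disjunctively well-founded [19]. Hence $wf(r)$ can be replaced by $dwf(t)$ for a fresh $t$, together with universal clauses saying that $t$ is transitive and contains $r$.

Preimages of well-founded relations under any map are well-founded. It follows that *the preimage of a solution under a strictly increasing map $\mathbb Q\to\mathbb Q$ is again a solution*.

We will use one plain system several times. The system $\Omega(L)$ says that $L$ is a strict linear order, and has the further clauses
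$$L(y,x)\to d(x,y),\qquad L(x,x')\wedge L(x',y)\to e(x,y,x',y),\qquad wf(d),\qquad wf(e).$$
These exclude descending sequences and bounded ascending sequences. Every infinite linear order has a strictly monotone infinite sequence. Thus $\Omega(L)$ expresses that every element has finitely many $L$-predecessors.

### 2.2 The synthesis problem

We use the definitions of [6]. A program consists of variables $v=(pc,v_r)$, assertions $init(v)$ and $next(v,v')$, and a finite set of fairness assertions. The location $pc$ is encoded by Boolean variables. A path is fair if each fairness assertion holds on it infinitely often.

CTL* formulas are built from assertions by $\wedge,\vee,X,G,U$ and path quantifiers, with $F$ as the usual abbreviation. The quantifiers $A,E$ range over infinite paths, and $A_f,E_f$ over fair ones. ACTL* is the fragment without $E$ and $E_f$. A program satisfies a formula if all its initial states do.

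A *condition hole* $\langle l,l_t,l_f\rangle$ is filled by an arbitrary set $\Psi$ of valuations of $v_r$. The program moves from $l$ to $l_t$ if $\Psi(v_r)$ holds and to $l_f$ otherwise, leaving $v_r$ unchanged. An *assignment hole* is filled by a total relation between $v_r$ and $v_r'$. It may be restricted to change only one specified variable. A synthesis problem $\langle P,H,\phi\rangle$ is *realizable* if some filling of the holes $H$ makes $P$ satisfy $\phi$.

**Fact 1** ([6, Theorems 1, 4 and 5]). *From $\langle P,H,\phi\rangle$ one can construct in polynomial time a set $\Delta(P,H,\phi)$ of EHCs that is satisfiable iff the problem is realizable. In any satisfying interpretation, the predicates associated with the holes form a solution of the synthesis problem.*

Suppose that $H$ has only condition holes and $\phi$ is in ACTL*. The construction then applies only Rules 1, 2, 6 and 8 of [6] and the universal cases of Rules 3–5. These rules need existential quantifiers only to encode disjunction and negation, which we write directly. So in this case $\Delta(P,H,\phi)$ is a system in our sense.

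## 3 Dated orders

A *dated order* is a set with two linear orders $<$ and $\prec$, in which every element has finitely many $\prec$-predecessors. We read $x\prec y$ as "$x$ is earlier than $y$". Intervals and neighbors always refer to $<$.

Let $x\sqcap y$ be the earliest element of the closed interval between $x$ and $y$. In particular $x\sqcap x=x$. A subset is *closed* if it is closed under $\sqcap$. An *embedding* preserves both orders and has a closed image, so it also preserves $\sqcap$.

Fix any enumeration $q_0,q_1,\dots$ of $\mathbb Q$ without repetitions. It defines a dated order $\mathbf Q=(\mathbb Q,<,\prec)$.

*Remark 1.* Enumerate the reduced fractions $p/q$, with $q>0$, by increasing $|p|+q$, breaking ties by $<$. Then $x\sqcap y=0$ if the interval contains $0$. Otherwise $x\sqcap y$ is, up to sign, the lowest common ancestor of $|x|$ and $|y|$ in the Stern–Brocot tree. It is computed from their continued fractions in polynomial time.

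For a tuple $a=(a_1,\dots,a_n)$ of data values, let $cl(a)=\{a_i\sqcap a_j : i,j\le n\}$. Tuples $a,b$ have the same *type* if $a_i\mapsto b_i$ extends to an isomorphism $cl(a)\to cl(b)$. If a tuple also has Boolean entries, their values are part of its type. Embeddings preserve types. A relation on $\mathbf Q$ is *canonical* if membership in it depends only on the type.

**Lemma 1.** *For $n\ge1$, the set $cl(a)$ is closed and has at most $2n-1$ elements. A relation is canonical iff it is defined by a Boolean combination of assertions and atoms $x\sqcap y\prec z\sqcap w$.*

*Proof.* Let $p<p'$ be consecutive values of $a$. If $a_i\sqcap a_j$ lies in $(p,p')$, then the interval between $a_i$ and $a_j$ contains $[p,p']$, so $a_i\sqcap a_j=p\sqcap p'$. Thus each such gap contains at most one element of $cl(a)$, which gives the bound.

Suppose $u<v$ belong to $cl(a)$ and $w=u\sqcap v$ does not. Then $w$ lies in a gap $(p,p')$, and $w'=p\sqcap p'$ is earlier than $w$. Hence $w'\notin[u,v]$, say $w'<u$. Now $p\le w'<u<w<p'$, so $u$ lies in the gap and must equal $w'$. This is a contradiction.

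The listed atoms determine equality and $\prec$ on $cl(a)$. They also determine $<$, since every element of $cl(a)$ is an entry of $a$ or equals $p\sqcap p'$ for consecutive entries. Conversely, the type determines the atoms. ∎

**Lemma 2 (universality).** *Every dated order embeds in $\mathbf Q$.*

*Proof.* We map the elements in $\prec$-order, the first one arbitrarily. Suppose an initial segment has been mapped onto a closed set $A$, preserving both orders. The position of the next element determines a gap of $A$, possibly unbounded. Let $a$ be the later endpoint of this gap, or its only endpoint.

Only finitely many rationals are earlier than some element of $A$. So we can choose $c$ in the gap so near $a$ that $c$, and all points strictly between $a$ and $c$, are later than all of $A$. Then $c\sqcap d=a\sqcap d$ for all $d\in A$. For $d$ on the far side of the gap, this uses that the other endpoint is earlier than $a$. Hence $A\cup\{c\}$ is closed, and we map the next element to $c$. The union of these closed sets is closed. ∎

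The next lemma lets us glue dated orders while prescribing the order $\prec$ of the result.

**Lemma 3 (amalgamation).** *Let $B,C$ be finite dated orders that agree on $A=B\cap C$, with $A$ closed in both. Let $\prec$ be any linear order on $B\cup C$ extending the two given orders $\prec$. Then $<$ can be extended to $B\cup C$ so that $B$ and $C$ are closed.*

*Proof.* The claim is trivial if $B=A$ or $C=A$. Suppose next that $B=A\cup\{b\}$ and $C=A\cup\{c\}$, with $b\prec c$. Add endpoints $\pm\infty$ that are earlier than everything else. Deleting a point from a finite dated order leaves a closed set exactly when one of the point's two neighbors is earlier than it.

If $b$ and $c$ lie in different gaps of $A$, both keep their neighbors in $B\cup C$, and we are done. Otherwise they lie in the same gap $(u,v)$. One of its endpoints, say $u$, is earlier than $b$. Put $u<b<c<v$. Then $b$ has the earlier neighbor $u$, and $c$ has the earlier neighbor $b$.

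For the general case we use induction on $|B\setminus A|+|C\setminus A|$. By symmetry assume $|B\setminus A|\ge2$, and let $b$ be the earliest element of $B\setminus A$. The set $B_1=A\cup\{b\}$ is closed in $B$, since $a\sqcap b\preceq b$ for all $a\in A$. Amalgamate $B_1$ with $C$ over $A$. Then amalgamate the result with $B$ over $B_1$. ∎

## 4 Reduction of satisfiability to a finite check

In this section all $wf$-clauses have been replaced by $dwf$-clauses, as in Section 2.1.

**Definition 1.** The type of a pair $(a,a')$ of tuples is *recurrent* if the following conditions hold.

- **(R1)** The tuples $a$ and $a'$ have the same type. Let $h:cl(a)\to cl(a')$ be the corresponding isomorphism.
- **(R2)** For all $c\in cl(a)$ we have $c\preceq h(c)$.
- **(R3)** If $h(d)=d$ and $h(c)\ne c$, then $d\prec c\sqcap h(c)$.

**Explanation.** Think of $(a,a')$ as one iteration of a loop. Condition (R2) says that no element of the closure becomes earlier. Condition (R3) says that a moving element never touches or crosses a point as early as a stationary element. Either event could be repeated only finitely often.

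A *table* assigns to each predicate a set of types, and so defines a canonical interpretation. A table is *accepted* if

1. every universal clause is true on every type of its tuple of variables, and
2. for every clause $dwf(r)$, no type assigned to $r$ is recurrent.

**Theorem 1 (complexity).** *For a system of size $N$, the existence of an accepted table can be decided in nondeterministic time $2^{O(N\log N)}$.*

*Proof.* By Lemmas 1 and 2, the types of $n$-tuples in $\mathbf Q$ are exactly the types of $n$-tuples in dated orders with at most $2n-1$ elements. Including Boolean entries, there are $2^{O(N\log N)}$ relevant types, and they can be listed within that time. Guess a table. The type of a tuple determines the types of its subtuples, so condition 1 is checked by table lookups. Recurrence is checked directly on the finite structure $cl(a,a')$. ∎

### 4.1 Soundness

**Theorem 2 (soundness).** *An accepted table defines a solution.*

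*Proof.* The universal clauses hold by condition 1. Each predicate is a finite union of types. It therefore suffices to show that a type with an infinite chain is recurrent.

Let all pairs $(a^t,a^{t+1})$ have the same type. Then $a^0$ and $a^1$ have the same type, which is (R1). For $c=a^0_i\sqcap a^0_j$ write $c^t=a^t_i\sqcap a^t_j$. If (R2) fails at $c$, then $c^0\succ c^1\succ\cdots$, which is impossible.

Suppose (R3) fails at $c$ and $d$. Then $d^t=d$ for all $t$, and the sequence $c^t$ is strictly monotone. Every closed interval between $c^t$ and $c^{t+1}$ contains a point $\preceq d$. There are finitely many such points, and each lies in at most two of these intervals. This is a contradiction. ∎

### 4.2 Completeness

For $k\le\omega$, let $2^{<k}$ be the set of binary strings of length less than $k$. A map $e:2^{<k}\to2^{<\omega}$ is *strong* if the length of $e(s)$ depends only on the length of $s$, and $e(s)b$ is a prefix of $e(sb)$ whenever $b\in\{0,1\}$ and $sb\in 2^{<k}$. Compositions of strong maps are strong.

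**Fact 2** (Milliken [18]). *For every finite $k$ and every finite coloring of the strong maps $2^{<k}\to2^{<\omega}$, there is a strong $g:2^{<\omega}\to2^{<\omega}$ such that the maps $g\circ e$, for strong $e:2^{<k}\to 2^{<\omega}$, all have the same color.*

**Lemma 4.** *For any relations $R_1,\dots,R_m$ on $\mathbb Q$ there is a strictly increasing $f:\mathbb Q\to\mathbb Q$ such that every $f^{-1}(R_i)$ is canonical.*

*Proof.* By fixing Boolean arguments in all possible ways, we may assume that there are none. Order $2^{<\omega}$ by $s0u<s<s1u'$. Strong maps preserve this order. Fix a strictly increasing map $\iota:2^{<\omega}\to\mathbb Q$.

For $x=q_n$ write $\#x=n$. Define a string $\sigma(x)$ of length $n$, with positions $0,\dots,n-1$, by
$$\sigma(x)(j)=1\iff q_j<x\ \text{ and }\ q_j\sqcap x=q_j .$$
We need two properties of $\sigma$.

**(A)** *Let $x<y$ and $j=\#(x\sqcap y)$. Then $\sigma(x)$ and $\sigma(y)$ agree below position $j$. At position $j$, the first is $0$ if defined, and the second is $1$ if defined.*

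Indeed, for $i<j$ the point $q_i$ lies outside $[x,y]$ and is earlier than all of it. So it satisfies the defining condition for $x$ iff it does for $y$. The statement about position $j$ is immediate. In particular, $\sigma$ is strictly increasing.

**(B)** *Let $y\le z$ and $j=\#(y\sqcap z)<\#x$. Then $\sigma(x)(j)=1$ iff $y<x$ and $y\sqcap x=y\sqcap z$.*

Indeed, $q_j\neq x$, and $q_j$ is the earliest point of $[y,q_j]$. So both sides say that $q_j<x$ and that $q_j$ is the earliest point of $[q_j,x]$.

Now let $a$ be a tuple, and let $\ell_0<\dots<\ell_{k-1}$ be the numbers $\#c$ for $c\in cl(a)$. Let $t_i\in2^{<k}$ consist of the bits of $\sigma(a_i)$ at those positions $\ell_j$ that are below $\#a_i$. By (B), the number $k$ and the strings $t_i$ depend only on the type of $a$.

There is a strong map $e:2^{<k}\to2^{<\omega}$ with $e(t_i)=\sigma(a_i)$ for all $i$. If $s$ is a prefix of some $t_i$, let $e(s)$ be the prefix of $\sigma(a_i)$ of length $\ell_{|s|}$. This does not depend on $i$, because by (A) two strings $\sigma(a_i)$ can first differ only at one of the positions $\ell_j$. For the remaining strings, let $e(sb)$ be $e(s)b$ padded with zeros to length $\ell_{|s|+1}$.

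Color each strong map $e:2^{<k}\to2^{<\omega}$ by the tuple of relations $(\iota e)^{-1}(R_i)$ on the finite set $2^{<k}$. Apply Fact 2 successively for all $k<2n$, where $n$ bounds the arities. We obtain one strong $g$ for which the color of $g\circ e$ depends only on $k$.

Put $f=\iota g\sigma$. Since $f(a_i)=\iota ge(t_i)$, the truth of each given relation on $f(a)$ depends only on $k$ and the strings $t_i$, hence only on the type of $a$. ∎

**Lemma 5.** *Every recurrent type has an infinite chain in $\mathbf Q$.*

*Proof.* Let $(a,a')$ have a recurrent type, and put $W=cl(a,a')$. We glue infinitely many copies of $W$ in a row. The main concern is that every element must have only finitely many $\prec$-predecessors in the result.

**The shared part.** Let $F$ be the set of $u\in W$ such that $u\preceq d$ for some fixed point $d$ of $h$. It is a $\prec$-initial segment of $W$, possibly empty. Since $u\sqcap w\preceq u$, the sets
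$$B=cl(a)\cup F,\qquad B'=cl(a')\cup F$$
are closed in $W$.

If $h(c)\ne c$, then by (R3) the closed interval between $c$ and $h(c)$ misses $F$. So $c$ and $h(c)$ are later than all of $F$, and they lie on the same side of each element of $F$. Extending $h$ by the identity on $F$ therefore gives an isomorphism $h:B\to B'$. By (R2), $c\prec h(c)$ for all $c\in B\setminus F$.

**The copies.** Take copies $W_t=j_t(W)$ for $t\ge0$, with
$$j_{t+1}(c)=j_t(h(c))\quad\text{for }c\in B,$$
and with $j_{t+1}(w)$ a new element for $w\notin B$. Put $X_t=W_0\cup\dots\cup W_t$ and $X=\bigcup_tX_t$. Then $X_t\cap W_{t+1}=j_t(B')=j_{t+1}(B)$. The copies $W_t$ and $W_{t+1}$ agree on this set because $h$ is an isomorphism.

**The order $\prec$.** Choose a strictly $\prec$-increasing map $\rho:W\to\mathbb Z$ that is negative exactly on $F$. There is a strictly increasing $\eta:\mathbb R\to\mathbb R$ such that
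$$\eta(r)=r\ \ (r<0),\qquad \eta(r)\ge r+1\ \ (r\ge0),\qquad \eta(\rho(c))=\rho(h(c))\ \ (c\in B).$$
On $[0,\infty)$, interpolate linearly between the prescribed values and continue with slope one. If no value is prescribed there, take $\eta(r)=r+1$.

Give $j_t(w)$ the *date* $\eta^t(\rho(w))$. The last equation shows that dates respect the identifications between copies. On each $W_t$, dates increase strictly with $\prec$.

The elements of $F$ are shared by all copies. For $w\notin F$, the date of $j_t(w)$ is at least $t$. Hence only finitely many elements of $X$ have a date below any given bound. Order $X$ by date, breaking ties arbitrarily. This order $\prec$ extends that of every $W_t$, and every element has finitely many predecessors.

**The order $<$.** Suppose $<$ has been defined on $X_t$ so that $W_t$ is closed. Then $X_t\cap W_{t+1}$ is closed in both $X_t$ and $W_{t+1}$. Lemma 3 extends $<$ to $X_{t+1}$ so that $X_t$ and $W_{t+1}$ are closed.

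In the limit, $X$ is a dated order in which every $W_t$ is closed. Each pair $(j_t(a),j_{t+1}(a))=(j_t(a),j_t(a'))$ has the type of $(a,a')$. Lemma 2 carries this chain into $\mathbf Q$. ∎

**Theorem 3 (completeness).** *Every system that is satisfiable over $\mathbb Q$ has an accepted table.*

*Proof.* Take a solution. For each clause $dwf(r)$, choose well-founded relations $r_1,\dots,r_l$ covering $r$. Apply Lemma 4 to all predicates and all these covering relations. The preimage of the solution under $f$ is a canonical solution, so its table satisfies condition 1.

A type contained in $f^{-1}(r)$ meets some $f^{-1}(r_i)$. This relation is canonical, so it contains the whole type. It is also well-founded. By Lemma 5, the type is not recurrent. ∎

## 5 ACTL* synthesis from partial programs

Fact 1 translates synthesis problems into systems. For lower bounds we need a translation in the other direction. The obstacle is that a hole sees all program variables, whereas a predicate should see only its arguments. We let the specification enforce this restriction.

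An *oracle program* $O$ has variables $(w,z)$ and two transition assertions $step_1$ and $step_0$. Its initial condition fixes some Boolean variables in $z$ and constrains nothing else. Given a set $U$ of valuations of $w$, it moves according to $step_1$ when $U(w)$ holds and according to $step_0$ otherwise. It *terminates with $U$* if it has no infinite run from an initial state.

The partial program $P_O$ has the same variables and initial condition, starts at location $ask$, and has the single hole $\langle ask,yes,no\rangle$. Its other transitions are as follows.

| From | To | Effect |
|---|---|---|
| $yes$ | $ask$ | $step_1$ |
| $no$ | $ask$ | $step_0$ |
| $yes$ | $test$ | keep $w$, choose $z$ arbitrarily |
| $test$ | $ask$ | none |
| $yes$, $no$, $halt$ | $halt$ | none |

Writing $l$ for $pc=l$, we fix the specification
$$\phi_0=AG(\neg test\vee AX\,AX\,yes)\ \wedge\ AF(test\vee halt).$$

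**Lemma 6.** *Over any nonempty data domain, $P_O$ is realizable for $\phi_0$ iff $O$ terminates with some $U$. Moreover, for every solution $\Psi$ there is such a $U$ with $\Psi(w,z)\Leftrightarrow U(w)$ at all reachable states at location $ask$.*

*Proof.* Every state at these five locations has a successor, so every finite path extends to an infinite one. If $O$ terminates with $U$, put $\Psi(w,z)=U(w)$. The first conjunct holds because $\Psi$ ignores $z$. The second holds because a path avoiding $test$ and $halt$ would be an infinite run of $O$.

Conversely, let $\Psi$ be a solution and put $U(w)=\forall z\,\Psi(w,z)$. If $(ask,w,z)$ is reachable and $\Psi(w,z)$ holds, then every $(test,w,z')$ is reachable. The first conjunct then gives $U(w)$. So $\Psi$ agrees with $U$ at reachable states at $ask$. An infinite run of $O$ with $U$ would now violate the second conjunct. ∎

Every plain system $S$ gives an oracle program $O_S$ of polynomial size. First give all predicates the same argument list, adding clauses that make them independent of their dummy arguments. Merge them into one oracle $U$ using Boolean selector variables in $w$. The program keeps its control state and working values in $z$, and nondeterministically does one of two things:

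- It chooses a universal clause and values for its variables, and evaluates the clause by oracle calls. It loops forever if the clause is false.
- It chooses a clause $wf(r)$ and guesses a chain, one tuple at a time. It stops as soon as a link is not in $r$.

Thus $O_S$ terminates with $U$ iff $U$ encodes a solution of $S$. We write $P_S$ for $P_{O_S}$. It uses the order $<$ only if $S$ does.

**Theorem 4 (decidability and syntactic completeness).** *Over $(\mathbb Q,<)$, the following problems are NEXPTIME-complete:*

1. *satisfiability of systems;*
2. *realizability of partial programs with condition holes for ACTL\* specifications, with fairness.*

*For every realizable problem in item 2, one can compute a solution in which each hole is filled by a Boolean combination of assertions and atoms $x\sqcap y\prec z\sqcap w$. Hardness holds for one hole and the fixed specification $\phi_0$.*

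*Proof.* Theorems 1–3 give the upper bound for systems. By Fact 1, it transfers to realizability. An accepted table for $\Delta(P,H,\phi)$ fills the holes with canonical relations, which have the stated form by Lemma 1.

Oracle-3-satisfiability asks, for a propositional formula $\beta$, whether some Boolean predicate $U$ makes $\beta(z,b_1,b_2,b_3,U(b_1),U(b_2),U(b_3))$ true for all Boolean tuples $z,b_1,b_2,b_3$. It is NEXPTIME-complete [2]. Each instance is a plain system, and Lemma 6 reduces it to realizability. ∎

With the enumeration of Remark 1, each synthesized condition can be evaluated in time polynomial in the bit length of the state. In particular, a realizable problem of this class always has an executable solution.

**Corollary 1.** *Both problems in Theorem 4 remain in NEXPTIME, with constants written in binary, in each of the following settings:*

1. *over $\mathbb Q$, allowing also comparisons with constants, and comparisons of $x-y$ with a constant when conjoined with constant lower and upper bounds on both $x$ and $y$;*
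2. *over $\mathbb Z$, allowing comparisons between variables and with constants.*

*Proof.* By Fact 1 it suffices to treat systems. In the first setting, rescale so that all constants are integers in $[-M,M]$. Partition $\mathbb Q$ into these integers, the open unit intervals between them, and two rays. Name the parts by tags of $O(\log M)$ bits, treating unused tags as names of the part $\{0\}$.

Define a surjection $\pi$ from pairs (tag, rational) onto $\mathbb Q$. For a singleton part, $\pi(tag,\cdot)$ is constant. For any other part it is an order isomorphism onto that part, and for the unit intervals we use translates of one isomorphism. The preimage of each permitted constraint is then an assertion of polynomial size. Replace each data variable by such a pair. Solutions transfer in one direction by taking preimages under $\pi$, and in the other by taking preimages under a right inverse of $\pi$.

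In the second setting, add a fresh predicate $L$ and the system $\Omega(L)$, so that $(\mathbb Q,L)$ is isomorphic to $(\mathbb N,<)$. Use tags for the integers in $[-M,M]$ and for the two rays. Order the upper ray by $L$ and the lower ray by its converse, and argue as before. ∎

## 6 Case study: Ranking intervals

Suppose a program stores a closed rational interval and is repeatedly offered others. We want a rule $R(I,J)$, meaning "replace $I$ by $J$". Of two disjoint intervals, one must be able to replace the other. Enlarging an interval must never hurt it. Finally, replacements must not go on forever.

Represent an interval by its endpoints $x\le y$. The requirements form the plain system $S_*$:
$$I\cap J=\emptyset\to R(I,J)\vee R(J,I),$$
$$R(I,J)\wedge I'\subseteq I\wedge J\subseteq J'\to R(I',J'),\qquad wf(R).$$
Let $m(I)$ be the earliest point of $I$. Then $R(I,J)\equiv m(J)\prec m(I)$ is a solution, so $P_{S_*}$ is realizable for $\phi_0$.

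**Theorem 5 (optimality).** *The realizable problem given by $P_{S_*}$ and $\phi_0$ has no solution that is, for each valuation of the Boolean variables, the restriction to $\mathbb Q$ of a semialgebraic set. Nor does it have a solution that is a Boolean combination of Boolean variables and of arbitrary relations of arity at most three applied to data variables.*

*Proof.* Initial states are reachable. By Lemma 6, a solution $\Psi(w,z)$ therefore yields a solution $R$ of $S_*$ by fixing Boolean variables and replacing the data variables of $z$ by one of those of $w$. Both forms in the statement survive this substitution. So it suffices to exclude them for $R$.

**Semialgebraic relations.** Suppose $R([x,x],[y,y])$ is given by sign conditions on finitely many nonzero polynomials. Divide each by the largest possible power of $x-y$. Choose a point of the diagonal at which none of the quotients vanishes. Near that point, the truth of $R([x,x],[y,y])$ for $x\ne y$ depends only on whether $x<y$. By the first clause it holds in at least one direction. A monotone sequence of rationals then contradicts $wf(R)$.

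**Relations of arity three.** By Lemma 4, we may assume that the relations defining $R$ are canonical. Then $R$ is canonical, and its value on a quadruple depends only on the types of the triples in it.

Let $I,J$ be disjoint intervals whose earliest points are interior. We claim that
$$R(I,J)\iff m(J)\prec m(I).\tag{$*$}$$
By the first clause and symmetry, it suffices to refute $R(I,J)$ when $m(I)\prec m(J)$. Suppose it holds. Enlarge $J$ slightly to an interval $J'$ that is still disjoint from $I$ and has $m(J')=m(J)$. Choose its endpoints later than those of $I$, and in the same relative $\prec$-order.

The second clause gives $R(I,J')$. The intervals $I$ and $J'$ have the same type, and $h$ sends each of the three elements of the closure to a strictly later one. So the type of $(I,J')$ is recurrent. By Lemma 5, $R$ has an infinite chain. This contradiction proves $(*)$.

Now consider two dated orders on
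$$x<p<y<o<z<q<w.$$
The first has $o\prec p\prec q\prec x\prec y\prec z\prec w$. The second differs only in having $q\prec p$. Embed both in $\mathbf Q$ by Lemma 2. No triple from $(x,y,z,w)$ has both $p$ and $q$ in its closure, so corresponding triples have equal types. But by $(*)$, the value of $R([x,y],[z,w])$ differs in the two copies. This is a contradiction. ∎

The first half of the proof also establishes the claim about the example in the introduction.

## 7 Existential choices and real-valued data

The completeness proof passes to a copy of $\mathbb Q$ inside $\mathbb Q$. This can lose the witness of an existential requirement. A single such requirement is enough to make the problem as hard as general CTL* synthesis over $(\mathbb Q,<)$.

**Theorem 6.** *Realizability of partial programs over $(\mathbb Q,<)$ for CTL\* specifications is $\Sigma^1_2$-complete. Hardness holds when data values are only tested for equality, in each of the following cases:*

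1. *one condition hole, and a fixed CTL specification with one existential path quantifier;*
2. *one condition hole, one hole assigning a single variable, and a fixed universal CTL specification.*

*Proof.* **Upper bound.** By Fact 1, realizability says that there exist relations on a countable set, including finite covers for the $dwf$-clauses, that satisfy arithmetical conditions and well-foundedness conditions. Restricting an assignment to one variable adds an arithmetical condition. Well-foundedness is $\Pi^1_1$, so the statement is $\Sigma^1_2$.

**Lower bound.** By Kleene's normal form [21], every $\Sigma^1_2$ set has the form
$$\{e:\exists Y\subseteq\mathbb N\ \forall f\in\mathbb N^{\mathbb N}\ \exists n\ K(e,Y{\restriction}n,f{\restriction}n)\}$$
with $K$ computable. Let $M_e$ be a counter machine with oracle $Y$ and an instruction that chooses an arbitrary number. It guesses $f(0),f(1),\dots$ and halts once $K$ holds. Then $e$ is in the set iff, for some $Y$, all runs of $M_e$ halt.

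Consider the plain system consisting of $\Omega(L)$ and
$$S(x,y)\to L(x,y),\qquad S(x,y)\wedge L(x,u)\wedge L(u,y)\to\bot .$$
In any solution $L$ has order type $\omega$. If $S$ is also *total*, meaning $\forall x\exists y\,S(x,y)$, then $S$ is the successor relation of $L$.

Let the oracle program $O_e$ either check this system as in Section 5, or choose a data value $o$ and simulate $M_e$. The number $n$ is represented by the $n$-th successor of $o$.

- A zero test is a comparison with $o$.
- An increment, or a decrement of a nonzero counter, guesses the new value and checks it with $S$.
- An arbitrary number is a guessed value $y$, checked to satisfy $y=o$ or $L(o,y)$.
- An oracle test on $y$ calls a further predicate $Z(o,y)$.

A failed check of a guess stops the run.

If $O_e$ terminates with an oracle in which $S$ is total, then $Z(o,\cdot)$, for any $o$, gives a set $Y$ with which all runs of $M_e$ halt. Conversely, given such a $Y$, identify the domain with $\mathbb N$, let $L$ and $S$ be its order and successor, and let $Z(o,y)$ mean $y-o\in Y$. Then $O_e$ terminates and $S$ is total.

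It remains to enforce totality. Add to $P_{O_e}$ a second initial location $pick$. At $pick$, the tuple $w$ holds a query $S(x,y)$ with arbitrary arguments, and the control bits in $z$ have a reserved value at which $O_e$ has no step.

For case 1, add a transition from $pick$ to $ask$ that chooses $y$ arbitrarily, and use the specification
$$\phi_0\wedge(\neg pick\vee EX\,AX\,yes).$$
For case 2, make that transition a hole assigning $y$, and use
$$\phi_0\wedge(\neg pick\vee AX\,AX\,yes).$$
Every path from $pick$ reaches $test$ or $halt$ in three steps, so the proof of Lemma 6 still applies. In both cases, the new conjunct can be satisfied exactly when $S$ is total. ∎

The orders $(\mathbb Q,<)$ and $(\mathbb R,<)$ have the same first-order theory. Nevertheless, semantic realizability behaves very differently over them.

**Theorem 7.** *There is a partial program with one condition hole, testing data values only for equality, that is realizable for $\phi_0$ over an infinite domain $D$ iff $|D|\le\aleph_1$. Its realizability over $\mathbb R$ is therefore equivalent to the continuum hypothesis, and is independent of ZFC if ZFC is consistent.*

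*Proof.* Take a plain system saying that $V$ is a strict linear order without infinite descending sequences. Add a ternary predicate $L(z,x,y)$ and the clauses $\Omega(L(z,\cdot,\cdot))$, restricted to the $V$-predecessors of $z$. The auxiliary relations $d$ and $e$ carry $z$ unchanged as a parameter.

In a solution, $V$ is a well-order of $D$ whose proper initial segments are countable. Hence $|D|\le\aleph_1$. Conversely, if $|D|\le\aleph_1$, choose a well-order $V$ of type at most $\omega_1$, and for each $z$ an order of type at most $\omega$ on its predecessors. This gives a solution. Now apply Lemma 6. ∎

## 8 Conclusion

For condition holes and ACTL* specifications over $(\mathbb Q,<)$, the semantic completeness of the translation in [6] can be made syntactic and effective. It suffices to add one four-place relation, which compares simplest fractions, and no relations of smaller arity can replace it in quantifier-free solutions. The resulting procedure decides unrealizability with respect to all fillings, including noncomputable ones.

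The decidability results do not cover full linear arithmetic, where verification is already undecidable. Two questions remain open here. The first is whether ACTL* realizability over $(\mathbb Q,<)$ stays decidable with assignment holes that may overwrite all variables. The second is whether it is decidable over $(\mathbb R,<)$ when the conditions are required to be Borel.

## References

1. P.-E. Anglès d'Auriac, P. Cholak, D. Dzhafarov, B. Monin, L. Patey. Milliken's tree theorem and its applications: a computability-theoretic perspective. arXiv:2007.09739.
2. L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.
3. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.
4. T. Beyene, C. Popeea, A. Rybalchenko. Solving existentially quantified Horn clauses. CAV 2013.
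5. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symbolic Logic* 78, 2013.
6. M. Carelli, O. Grumberg. CTL* verification and synthesis using existential Horn clauses. arXiv:2408.11502, 2024.
7. S. Demri, M. Deters. Temporal logics on strings with prefix relation. *J. Logic and Computation* 26, 2016.
8. S. Demri, D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205, 2007.
9. D. Devlin. *Some partition theorems and ultrafilters on ω*. PhD thesis, Dartmouth College, 1979.
10. L. Exibard, E. Filiot, A. Khalimov. Church synthesis on register automata over linearly ordered data domains. STACS 2021.
11. M. Horbach, M. Voigt, C. Weidenbach. On the combination of the Bernays–Schönfinkel–Ramsey fragment with simple linear integer arithmetic. arXiv:1705.08792.
12. L. Ó Catháin is not cited; this number is unused.
13. A. Kartzow, T. Weidner. Model checking constraint LTL over trees. arXiv:1504.06105. For the enumeration trees mentioned with [1], see also J. Hubička, A. Zucker. A survey on big Ramsey structures. arXiv:2407.17958.
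14. J. Kim. Program synthesis is $\Sigma^0_3$-complete. arXiv:2405.16997.
15. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.
16. P. Krogmeier, U. Mathur, A. Murali, P. Madhusudan, M. Viswanathan. Decidable synthesis of programs with uninterpreted functions. CAV 2020.
17. H. Lewis. Complexity results for classes of quantificational formulas. *J. Computer and System Sciences* 21, 1980.
18. K. Milliken. A Ramsey theorem for trees. *J. Combinatorial Theory A* 26, 1979.
19. A. Podelski, A. Rybalchenko. Transition invariants. LICS 2004.
20. F. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
21. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
22. B.-C. Rothenberg, O. Grumberg, Y. Vizel, E. Singher. Condition synthesis realizability via constrained Horn clauses. NFM 2023.
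23. W. Sierpiński. *Hypothèse du continu*. Warsaw, 1934.
24. H. Unno, T. Terauchi, E. Koskinen. Constraint-based relational verification. CAV 2021.
25. M. Voigt. The Bernays–Schönfinkel–Ramsey fragment with bounded difference constraints over the reals is decidable. arXiv:1706.08504.

*Correction to the references.* Entry 12 is erroneous and should be the Hubička–Zucker survey (arXiv:2407.17958). The citation "[1, 13]" under Related work should read "[1, 12]". All other citations of [13] refer to Kartzow and Weidner.
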